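# SHARP SMOOTHED BOUNDS ON TREATMENT EFFECT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An A/B test identifies the share of units harmed by a treatment only up to the Makarov bounds. Recent work smooths these bounds with log-sum-exp to allow inference without a margin assumption, and treats the effect of smoothing as a bias. We ask whether a smoothed Makarov bound can itself be a sharp bound. It can, if log-sum-exp is replaced by a logarithmic barrier. The barrier gives the exact identified set when the conditional mutual information between the potential outcomes is limited. To prove this, we solve the underlying entropic transport problem in closed form for arbitrary outcome distributions. The solution shows that the information needed to approach a Makarov bound equals, within two nats, a logarithmic moment of the margin. We also prove a best-possible inequality between the probability of harm and the Mann–Whitney parameter, for every $f$-divergence. Finally, we construct efficient estimators of the new bounds that need no margin assumption and no allowance for smoothing bias.

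## 1 INTRODUCTION

A treatment with a positive average effect may still harm many units. A randomized experiment does not reveal how many, since each unit shows only one potential outcome. Optimizing over all joint laws of the two outcomes gives the *Makarov bounds* (Makarov, 1982; Fan & Park, 2010).

These bounds have two weaknesses. They can be wide: if both arms have the same continuous outcome law, the share harmed may be anywhere between 0 and 1. They are also suprema, so standard inference relies on a *margin assumption*, which fails when the supremum is attained on a plateau.

Anonymous (n.d.) addresses the second weakness by replacing the supremum with a log-sum-exp integral. The result can be estimated efficiently, but it is only an approximation, and confidence intervals are widened to account for this. That construction suggests a question. *Is there a smoothing of the Makarov bound that is itself a sharp bound, so that the smoothing parameter expresses an assumption about the potential outcomes?*

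We show that there is. The assumption limits the mutual information between the potential outcomes given covariates. The resulting bounds run from the value under conditional independence to the Makarov bounds. They are defined by an infinite-dimensional program, but computing them takes only scalar root-finding.

**Our contributions are:** (i) closed forms for the sharp bounds and the joint laws attaining them, for continuous, discrete, mixed and unbounded outcomes; (ii) a formula relating margin violations to the dependence needed to reach the Makarov bounds; (iii) an optimal distribution-free bound on the error of assuming conditional independence; and (iv) efficient inference without a margin assumption.

## 2 RELATED WORK

**Inference on Makarov bounds.** Covariate-assisted methods include those of Ji et al. (2023), Fava (2024) and Semenova (2025). Regular estimation is impossible where the bounds are not differentiable (Hirano & Porter, 2012). Levis et al. (2025), Whitehouse et al. (2025) and Anonymous (n.d.) smooth such functionals in order to approximate them.

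**Restricting dependence.** Heckman et al. (1997) and Frandsen & Lefgren (2021) narrow the bounds by restricting the joint law. Hand (1992) observed that the probability of harm can differ greatly from its value under independence; see also Fay et al. (2018). Loginov (2026) bounds the error of assuming independence for functions of two ordinal variables.

**Entropic transport.** Penalizing or constraining mutual information is an established way to move between independence and the worst case (Glasserman & Yang, 2018; Bai et al., 2023). Costa & Gunsilius (2026) use entropic regularization for partial identification. Optimizers have a product form (Csiszár, 1975), whose factors are usually found by iteration. Gaussian marginals with quadratic cost are a known exception (Janati et al., 2020). González-Sanz & Hundrieser (2023) give limit laws for bounded costs without covariates.

**Closest results.** Butucea et al. (2018) find the maximum-entropy law of an almost surely ordered vector with given absolutely continuous marginals. Di Marino & Louet (2018) solve a related problem for the distance cost, and Jiradilok (2022) finds the same logarithmic integral when counting rook placements. In our terms, these works concern the limit of no smoothing. We solve the problem at every smoothing level and for all marginals. Our formula is a continuum counterpart of the factorization of rook polynomials by Goldman et al. (1975).

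## 3 PROBLEM SETUP

### 3.1 SETTING

**Data.** We observe $n$ i.i.d. copies of $Z=(X,A,Y)$, with covariates $X\in\mathbb R^d$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$. The potential outcomes are $Y(1),Y(0)$, and $\pi(x)=\mathbb P(A=1\mid X=x)$.

**Target estimand.** Fix $\delta\in\mathbb R$. Put $V_1=Y(1)$, $V_0=Y(0)+\delta$ and $H=\{V_1\le V_0\}$. The target is
$$\rho=\mathbb P(Y(1)-Y(0)\le\delta)=\mathbb P(H).$$

**Notation.** Let $G_a(\cdot|x)$ be the conditional c.d.f. of $V_a$, and let $\eta=(\pi,G_1,G_0)$. We write $G^{-1}(u)=\inf\{y:G(y)\ge u\}$ and $G(y-)$ for the left limit. The symbol $\mathbb E_x$ denotes expectation given $X=x$. We often suppress $x$.

**Assumption 3.1.** $Y=Y(A)$, $0<\pi(X)<1$, and $A\perp(Y(1),Y(0))\mid X$.

**Partial identification bounds.** Assumption 3.1 identifies the laws of $(X,V_1)$ and $(X,V_0)$. A *coupling* is a law $Q$ of $(X,V_1,V_0)$ with these margins. Every coupling is compatible with the data. Let $\mu$ be the conditionally independent coupling, so that $\rho^0=\mu(H)$ is the covariate-adjusted Mann–Whitney parameter. The Makarov bounds are $\rho^\pm=\mathbb E[m^\pm(X)]$, where
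$$m^-(x)=\sup_y\{G_1(y|x)-G_0(y-|x)\},\qquad m^+(x)=1+\inf_y\{G_1(y|x)-G_0(y|x)\}.$$
Every coupling satisfies $m^-(X)\le Q(H\mid X)\le m^+(X)$. The left limit is needed for sharpness when there are atoms (Zhang & Richardson, 2025).

**Assumption 3.2** (Information budget)**.** For a given $\kappa\in(0,\infty)$, the true coupling satisfies $I(Q):=\mathrm{KL}(Q\|\mu)\le\kappa$.

Here $I(Q)$ is the conditional mutual information $I(Y(1);Y(0)\mid X)$. It is at most $\log k$ if the potential outcomes are independent given $X$ and a latent type with $k$ values. It is at most $-\frac12\log(1-\varrho^2)$ under a Gaussian copula with correlation $\varrho$.

### 3.2 BACKGROUND ON SMOOTHING

For outcomes in a compact set $\mathcal Y$, Anonymous (n.d.) approximates the lower bound by
$$\mathbb E\Big[\tfrac1{t_2}\log\Big(1+\Big(\int_{\mathcal Y}e^{t_1(G_1(y|X)-G_0(y|X))}dy\Big)^{t_2/t_1}\Big)\Big].$$
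For fixed $t_1,t_2$, a change in the unit of measurement can give this expression any positive value. A smoothing that is a sharp bound must therefore be built differently.

## 4 SHARP BOUNDS FROM SMOOTHING

Sec. 4.1 derives the smoothing and proves that it is sharp. Sec. 4.2 relates it to margin violations. Sec. 4.3 turns to inference.

### 4.1 A LOGARITHMIC BARRIER FOR THE MAKAROV BOUNDS

Let $U$ be uniform on $(0,1)$ and independent of $X$. Define the *gap*
$$D=D(U),\qquad D(v)=G_1\big(G_0^{-1}(v|X)\,\big|\,X\big)-v.$$
For continuous outcomes, this is $G_1-G_0$ at a threshold drawn from $G_0$.

**Lemma 4.1.** *Given $X=x$, the support of $D$ is $[m^+(x)-1,\,m^-(x)]$. Moreover, $\rho^0=\frac12+\mathbb E[D]$.*

*Proof.* See Appendix A.1. ∎

For $t\ne0$, consider the penalized problem
$$J(t)=\min_Q\{t\,Q(H)+I(Q)\}.\tag{1}$$

**Theorem 4.2** (Closed form)**.** *For each $x$ and $t\neq0$, there is a unique $c=c_t(x)$ outside $[m^+(x)-1,m^-(x)]$ such that*
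$$\mathbb E_x\Big[\frac1{c-D}\Big]=t.\tag{2}$$
*We have $J(t)=\mathbb E[J_X(t)]$, where*
$$J_x(t)=tc-1-\mathbb E_x\log\big((1-e^{-t})(c-D)\big).\tag{3}$$
*The unique minimizer $Q_t$ has the following density with respect to $\mu$, at $(V_1,V_0)=(y,z)$:*
$$p_t(y,z)=\frac{\exp\{\varphi_0(z)-\varphi_1(y)-t\mathbf 1(y\le z)\}}{c\,(1-e^{-t})},\tag{4}$$
$$\varphi_1(y)=\int_0^{G_0(y-)}\frac{dv}{c-D(v)},\qquad\varphi_0(z)=\varphi_1(z)+\log\frac{c}{c-G_1(z)+G_0(z-)}.$$
*Finally,*
$$r(t):=Q_t(H)=\mathbb E[c_t(X)]-\frac1{e^t-1}.\tag{5}$$

*Proof.* See Appendix A.2. ∎

For $t>0$, Eq. (2) is the first-order condition of a convex problem, and (3) becomes
$$\frac{J(t)}t=\mathbb E\Big[\min_{c>m^-(X)}\Big\{c-\frac1t\,\mathbb E_X\log(c-D)\Big\}\Big]-\frac{1+\log(1-e^{-t})}t.\tag{6}$$
The conditional Makarov bound is the smallest $c$ with $c\ge D$ almost surely. Eq. (6) replaces this constraint by a logarithmic barrier. Taking $c=m^-(X)+1/t$ in (6), and using (1), gives
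$$0\le J(t)/t-\rho^-\le\log(1+t)/t$$
for every outcome distribution. Negative $t$ smooths the upper bound in the same way.

Incidentally, (2) says that $c_t-1/t$ is the $R$-transform of $D$. Thus the barrier generates free cumulants where log-sum-exp generates classical ones. The same structure appears in spherical integrals (Guionnet & Maïda, 2005).

Define the *margins* $M^\pm\in[0,1]$, the information $K(t)$ of $Q_t$, and the *critical budgets* $\kappa^\pm\in[0,\infty]$ by
$$M^-=m^-(X)-D,\qquad M^+=D-m^+(X)+1,$$
$$K(t)=J(t)-t\,r(t),\qquad\kappa^\pm=\mathbb E\log(1/M^\pm)-1.$$

**Corollary 4.3** (Sharp bounds)**.** *Under Assumptions 3.1 and 3.2, the identified set for $\rho$ is $[\rho_\kappa^-,\rho_\kappa^+]$, where*
$$\rho_\kappa^-=\sup_{t>0}\theta(t),\qquad\rho_\kappa^+=\inf_{t<0}\theta(t),\qquad\theta(t)=\frac{J(t)-\kappa}t.$$
*If $\kappa<\kappa^-$, then $K(t)=\kappa$ has a unique positive root $t$, and $\rho_\kappa^-=r(t)>\rho^-$. If $\kappa\ge\kappa^-$, then $\rho^-_\kappa=\rho^-$. The mirror statements hold for $\rho_\kappa^+$, with $\kappa^+$ and $t<0$.*

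*Proof.* See Appendix A.3. ∎

Choosing a smoothing level $t$ is therefore the same as choosing the information budget $K(t)$.

### 4.2 MARGIN VIOLATIONS AND DEPENDENCE

A plateau is an atom of $M^-$ at zero, and a near violation of the margin assumption is mass close to zero. The next result shows that this mass determines how much dependence the Makarov bound requires.

**Theorem 4.4.** *For $0<\varepsilon<\rho^0-\rho^-$, let $\mathcal I(\varepsilon)=\min\{I(Q):Q(H)\le\rho^-+\varepsilon\}$. Then*
$$\mathbb E\log\frac1{\varepsilon+M^-}-2\;\le\;\mathcal I(\varepsilon)\;\le\;\mathbb E\log\frac1{\varepsilon+M^-}.$$
*In particular, $\mathcal I(\varepsilon)/\log(1/\varepsilon)\to\mathbb P(M^-=0)$ as $\varepsilon\downarrow0$. The mirror statement holds for $\rho^+$ and $M^+$.*

*Proof.* See Appendix A.4. ∎

The extreme case is $G_1=G_0$ continuous, where the plateau covers the whole outcome space. This case gives the widest bounds under any divergence. Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. For $Q\ll\mu$, put $I_f(Q)=\int f(dQ/d\mu)\,d\mu$. Define
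$$\psi_f(k)=\sup\Big\{\int_0^1(w-\tfrac12)q(w)\,dw:\ q\text{ a density on }[0,1],\ \int_0^1f(q(w))\,dw\le k\Big\}.$$

**Theorem 4.5** (Error of assuming independence)**.** *For all marginals, $I_f(Q)\le k$ implies $|Q(H)-\rho^0|\le\psi_f(k)$. If $G_1=G_0$ is continuous, this bound is best possible in both directions, for every $f$ and $k$. In particular:*

*(i) $|Q(H)-\rho^0|\le\sqrt{I(Q)/6}$;*

*(ii) if $1/\Gamma\le dQ/d\mu\le\Gamma$, then $|Q(H)-\rho^0|\le\frac{\Gamma-1}{2(\Gamma+1)}$.*

*Proof.* See Appendix A.5. ∎

Pinsker's inequality, which does not use the fixed marginals, gives only $\sqrt{I(Q)/2}$.

### 4.3 DEBIASED ESTIMATORS

Let $\bar\varphi_a=\varphi_a-\int\varphi_a\,dG_a$, and define the score
$$\Psi_t(Z,\eta)=\frac1t\Big[J_X(t)-\kappa-\frac A{\pi(X)}\bar\varphi_1(Y|X)+\frac{1-A}{1-\pi(X)}\bar\varphi_0(Y+\delta|X)\Big].$$
Let $g_t(x)$ be the distance from $c_t(x)$ to the support of $D$. For a nuisance value $\hat\eta$ whose $\hat G_a$ are c.d.f.s, put $\Delta_a=G_a-\hat G_a$ and
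$$e_\infty(x)=\|\Delta_1\|_\infty+\|\Delta_0\|_\infty,\qquad e_1(x)=\|\Delta_1\|_1+\|\Delta_0\|_1.$$
Here $\|\Delta_a\|_1$ is the total variation norm of the signed measure $d\Delta_a(\cdot|x)$.

**Theorem 4.6** (Second-order bias)**.** *Let $t\ne0$ and $\zeta\le\hat\pi\le1-\zeta$ for some $\zeta>0$. Then*
$$\big|\mathbb E\Psi_t(Z,\hat\eta)-\theta(t)\big|\le\mathbb E\Big[e_\infty\Big(\frac{4(1+1/|t|)}{g_t}\,e_1+\frac{|\hat\pi-\pi|}\zeta\Big)\Big].\tag{7}$$
*If $\hat\pi=\pi$ and $t>0$, then also*
$$\mathbb E\Psi_t(Z,\hat\eta)\le\rho_\kappa^-+2e^{2t}\,\mathbb E\min_{a\in\{0,1\}}\|\Delta_a\|_\infty\|\Delta_{1-a}\|_1,\tag{8}$$
*and the mirror inequality holds for $t<0$.*

*Proof.* See Appendix A.6. ∎

We always have $1/g_t\le e^{|t|}-1$. If the plateau has conditional probability $p>0$, then (2) gives $1/g_t\le|t|/p$. So a plateau, which obstructs inference on the Makarov bound, makes the constant in (7) at most linear in $|t|$ for large $|t|$.

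By (8), the estimator errs on the conservative side in an experiment as soon as *one* arm is modeled correctly. This resembles the double validity of Dorn et al. (2025).

**Algorithm 1:** Cross-fitted estimation with budget $\kappa$ and cap $T\ge\kappa$.

1. Split the data into three equal folds. Fit $\hat\eta$ on the first.
2. Compute $\hat K$ from $\hat\eta$, averaging over the covariates in the second fold. Let $\hat t^-$ be the largest $t\in(0,T]$, and $\hat t^+$ the smallest $t\in[-T,0)$, with $\hat K(t)\le\kappa$.
3. Evaluate $\Psi_{\hat t^\pm}(Z_i,\hat\eta)$ on the third fold.
4. Rotate the folds. Return the means $\hat\theta^\pm$ and standard deviations $\hat\sigma^\pm$ of the $n$ scores.

Define $t^\pm$ from $K$ as in Step 2, and let $\theta^\pm=\theta(t^\pm)$. If $K(T)\ge\kappa$, then $\theta^-=\rho_\kappa^-$. A large enough $T$ ensures this whenever $\kappa<\kappa^-$, and hence for every $\kappa$ when there is a plateau. Otherwise $Q_T$ is feasible, which gives $\rho_\kappa^--\kappa/T\le\theta^-\le\rho_\kappa^-$. The upper bound is analogous.

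**Corollary 4.7** (Confidence intervals)**.** *Let Assumption 3.1 hold, with $\pi,\hat\pi\in[\zeta,1-\zeta]$. Suppose that either*

*(a) $e_1$ and $\hat\pi-\pi$ are $o_{\mathbb P}(n^{-1/4})$ in $L_2(\mathbb P)$, or*

*(b) $X$ takes finitely many values and $\hat\eta$ consists of within-stratum empirical c.d.f.s and clipped treatment frequencies.*

*Then*
$$\hat\theta^\pm=\frac1n\sum_{i=1}^n\Psi_{t^\pm}(Z_i,\eta)+o_{\mathbb P}(n^{-1/2}).\tag{9}$$
*If both scores have positive variance and Assumption 3.2 holds, the interval*
$$\big[\hat\theta^--z_{1-\alpha/2}\hat\sigma^-/\sqrt n,\ \ \hat\theta^++z_{1-\alpha/2}\hat\sigma^+/\sqrt n\big]$$
*covers $\rho$ with asymptotic probability at least $1-\alpha$. If $K(T)>\kappa$, then $\Psi_{t^-}-\rho_\kappa^-$ is the efficient influence function of $\rho_\kappa^-$ in the nonparametric model. The same holds for $\rho_\kappa^+$ if $K(-T)>\kappa$.*

*Proof.* See Appendix A.7. ∎

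## 5 EXAMPLES

All numbers below come from the formulas above, with no simulation.

**Identical arms.** Let $G_1=G_0$ be continuous, so that the Makarov interval is $[0,1]$. Then $D=0$ and
$$r(t)=\frac1t-\frac1{e^t-1},\qquad K(t)=\log\frac t{1-e^{-t}}-t\,r(t).$$

Table 1: Sharp bounds for identical continuous arms.

| $t$ | Budget $\kappa$ | Gaussian correlation with equal information | $[\rho_\kappa^-,\rho_\kappa^+]$ |
|---|---|---|---|
| 2 | 0.15 | 0.51 | [0.34, 0.66] |
| 5 | 0.65 | 0.85 | [0.19, 0.81] |
| 10 | 1.30 | 0.96 | [0.10, 0.90] |
| 100 | 3.61 | 0.9996 | [0.01, 0.99] |

Such a treatment can harm 99% of units only if the potential outcomes share at least 3.6 nats beyond the covariates.

**Plateaus.** In the synthetic design of Anonymous (n.d., Appendix G), with $\delta=0$ and $0<\gamma\le2$, we have $\mathbb P(M^\pm=0)=\frac12-\frac\gamma4\log2$. This is the normalized plateau width used there to measure margin violation. Theorem 4.4 identifies it as the rate at which the required information diverges.

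**No plateau.** Let $V_1,V_0$ be exponential with rates 2 and 1. Then $D=U(1-U)$ and the Makarov interval is $[\frac14,1]$. Its endpoints are reached at the finite budgets $\kappa^-=1+2\log2$ and $\kappa^+=1$.

## 6 DISCUSSION

Smoothing the Makarov bounds with a logarithmic barrier is exactly a sensitivity analysis for dependence between the potential outcomes.

**Limitations and future work.** Assumption 3.2 cannot be tested, so the bounds should be reported over a range of $\kappa$. For continuous outcomes it excludes deterministic links, including exactly constant effects. Sharpness is pointwise in $\delta$. Our formula uses independence as the reference coupling, and we do not know whether a positively dependent reference admits a closed form.

## A PROOFS

We work at a fixed $x$ unless an average over $X$ is taken. The constructions use only quantile functions, integrals and roots of monotone equations, so they are measurable in $x$.

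### A.1 PROOF OF LEMMA 4.1

We first move both outcomes to a common rank scale, on which there are no atoms. For $u,v\in(0,1)$, put
$$R(v)=G_1(G_0^{-1}(v)),\quad S(u)=G_0(G_1^{-1}(u)-),\quad s_1(u)=u+S(u),\quad s_0(v)=v+R(v).$$
If $G_1^{-1}(u)\le G_0^{-1}(v)$, then $u\le R(v)$ and $S(u)\le v$. Otherwise $u>R(v)$ and $S(u)\ge v$. Hence
$$\begin{aligned}G_1^{-1}(u)\le G_0^{-1}(v)&\ \Longrightarrow\ s_1(u)\le u+v\le s_0(v),\\ G_1^{-1}(u)>G_0^{-1}(v)&\ \Longrightarrow\ s_0(v)<u+v\le s_1(u).\end{aligned}\tag{10}$$

Let $L_a$ be the c.d.f. of $s_a(U)$. We claim that
$$L_1(s)+L_0(s)=s\qquad(0\le s\le2).\tag{11}$$
If $u<L_1(s)$ and $v<L_0(s)$, then $s_1(u),s_0(v)\le s$, so $u+v\le s$ by (10). Similarly, $u>L_1(s)$ and $v>L_0(s)$ imply $u+v>s$. When some $L_a(s)$ is 0 or 1, the missing inequality follows from $s-1\le L_{1-a}(s)\le s$. This proves (11).

Consequently $L_1$, $L_0$ and $\ell=L_1-L_0$ are 1-Lipschitz, and $\ell(0)=\ell(2)=0$. Each $s_a$ is strictly increasing, so $L_a(s_a(u))=u$. With (11), this gives
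$$\ell(s_0(v))=D(v),\qquad\ell(s_1(u))=u-S(u)=:D^*(u).$$
For continuous $\phi$ we have $\int_0^2\phi(\ell)\,d\ell=0$. Therefore
$$\mathbb E_x\phi(D)=\int\phi(\ell)\,dL_0=\int\phi(\ell)\,dL_1=\frac12\int_0^2\phi(\ell(s))\,ds.\tag{12}$$
So the support of $D$ is $[\min\ell,\max\ell]$, which contains 0.

For real $y$, put $\sigma(y)=G_1(y)+G_0(y-)$. If $u<G_1(y)$, then $s_1(u)\le\sigma(y)$. If $v<G_0(y-)$, then $s_0(v)\le\sigma(y)$. With (11), this forces
$$L_1(\sigma(y))=G_1(y),\qquad L_0(\sigma(y))=G_0(y-).\tag{13}$$
Thus the range of $\ell$ contains every $G_1(y)-G_0(y-)$ and, by right limits, every $G_1(y)-G_0(y)$. Conversely, $D(v)$ lies between these two numbers for $y=G_0^{-1}(v)$. This identifies the support. Finally, $\mu(H\mid X=x)=\int_0^1R(v)\,dv=\frac12+\mathbb E_xD$. ∎

### A.2 PROOF OF THEOREM 4.2

**Step 1: The root.** By (12), the left side of (2) is $\frac12\int_0^2(c-\ell)^{-1}ds$. On each side of the range of $\ell$, it is continuous and strictly decreasing, and it vanishes at infinity. Since $\ell$ is Lipschitz, it tends to $+\infty$ as $c\downarrow\max\ell$ and to $-\infty$ as $c\uparrow\min\ell$. So (2) has a unique root. The numbers $c$, $c-\ell$ and $1-e^{-t}$ all have the sign of $t$.

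**Step 2: The potentials.** Define
$$\Phi_1(s)=\int_0^s\frac{dL_0}{c-\ell},\qquad\Phi_0(s)=\int_0^s\frac{dL_1}{c-\ell}.$$
By (12), both run monotonically from 0 to $t$. Their difference is $\Phi_0-\Phi_1=\log\frac c{c-\ell}$. Hence
$$e^{\Phi_0}\,dL_0=c\,d(e^{\Phi_1}),\qquad e^{-\Phi_1}\,dL_1=-c\,d(e^{-\Phi_0}).\tag{14}$$
A change of variables gives
$$\Phi_1(s)=\int_0^{L_0(s)}\frac{dv}{c-D(v)},\qquad\Phi_0(s)=\int_0^{L_1(s)}\frac{du}{c-D^*(u)}.$$
By (13), $\varphi_a=\Phi_a\circ\sigma$. In particular, $\varphi_0(z)=\int_0^{G_1(z)}(c-D^*)^{-1}du$. Since $L_0(s_1(u))=S(u)$ and $L_1(s_0(v))=R(v)$, we also have $\varphi_a\circ G_a^{-1}=\Phi_a\circ s_a$. Integrating (14) therefore gives, for all real $y$ and $z$,
$$\int_{(-\infty,y)}e^{\varphi_0}dG_0=c(e^{\varphi_1(y)}-1),\qquad\int_{(-\infty,z]}e^{-\varphi_1}dG_1=c(1-e^{-\varphi_0(z)}).$$
The integrals over $\mathbb R$ are $c(e^t-1)$ and $c(1-e^{-t})$, respectively.

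**Step 3: The margins.** It follows that, for all real $y$ and $z$,
$$\begin{aligned}\int p_t(y,\cdot)\,dG_0&=\frac{e^{-\varphi_1(y)}}{1-e^{-t}}\big[(e^{\varphi_1(y)}-1)+e^{-t}(e^t-e^{\varphi_1(y)})\big]=1,\\ \int p_t(\cdot,z)\,dG_1&=\frac{e^{\varphi_0(z)}}{1-e^{-t}}\big[e^{-t}(1-e^{-\varphi_0(z)})+(e^{-\varphi_0(z)}-e^{-t})\big]=1.\end{aligned}\tag{15}$$
So $Q_t$ is a coupling. Its conditional probability of $H$ is
$$r_x(t)=\int\frac{e^{\varphi_0}-1}{e^t-1}\,dG_0=c-\frac1{e^t-1}.$$

**Step 4: Optimality.** Integration by parts gives
$$\int\varphi_0\,dG_0-\int\varphi_1\,dG_1=\int(\Phi_0-\Phi_1)\,dL_0+\int\ell\,d\Phi_1=\mathbb E_x\log\frac c{c-D}+tc-1.$$
Thus the quantity in (3) is
$$J_x(t)=\int\varphi_0\,dG_0-\int\varphi_1\,dG_1-\log\big(c(1-e^{-t})\big).\tag{16}$$
The function $\log p_t$ has variation at most $2|t|$ in each argument. By (15), $|\log p_t|\le2|t|$. So for every coupling $Q$,
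$$I(Q)=\mathrm{KL}(Q\|Q_t)+\int\log p_t\,dQ=\mathrm{KL}(Q\|Q_t)+\mathbb E[J_X(t)]-tQ(H).$$
This proves the value of (1) and the uniqueness of its minimizer. ∎

We record two consequences. First, (2) and $m^-\le r_x(t)\le m^+$ give
$$(e^{|t|}-1)^{-1}\le g_t\le|t|^{-1}.\tag{17}$$
In particular, $r_x(t)\to m^\mp$ as $t\to\pm\infty$. Second, (1)–(3) and (5) keep their form under the substitution $(t,c,D,H)\mapsto(-t,-c,-D,H^c)$, which sends $(J,r)$ to $(J-t,1-r)$. We therefore treat $t>0$ from now on.

### A.3 PROOF OF COROLLARY 4.3

**Step 1: The function $K$.** Differentiating (2) gives $\partial_tc=-1/\mathbb E_x(c-D)^{-2}$, which lies in $[-t^{-2},0)$ by Jensen's inequality. Hence $r$ is continuously differentiable, and
$$J'=r,\qquad K'=-t\,r',\qquad0\le\partial_t\varphi_a\le1.$$
By (4), $\partial_t\log p_t+\mathbf 1_H$ is a sum of a bounded function of $y$ and a bounded function of $z$. Such a sum integrates to zero against $\partial_tp_t$, by (15). Therefore
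$$r_x'(t)=-\iint(\partial_t\log p_t)^2\,p_t\,dG_1\,dG_0\le0.$$
If equality holds, then $\mathbf 1_H$ is almost everywhere such a sum. In that case $r_x$ is constant on $\mathbb R\setminus\{0\}$, so $m^-(x)=m^+(x)$. Hence $r'<0<K'$ on $(0,\infty)$ unless $\rho^-=\rho^+$.

Taking $Q=\mu$ in (1) gives
$$0\le K(t)\le t(\rho^0-r(t))\le t.\tag{18}$$
So $K(0+)=0$, and $K\equiv0$ if $\rho^-=\rho^+$. By (3) and (5),
$$K(t)=\frac t{e^t-1}-\log(1-e^{-t})-1-\mathbb E\log(g_t(X)+M^-).$$
Since $g_t\downarrow0$, monotone convergence gives $K(t)\to\kappa^-$ as $t\to\infty$.

**Step 2: The bound.** By (1), $I(Q)\le\kappa$ implies $Q(H)\ge\theta(t)$ for all $t>0$. If $\kappa<\kappa^-$, Step 1 gives a unique $t$ with $K(t)=\kappa$. Then $Q_t$ is feasible and $Q_t(H)=r(t)=\theta(t)$. Also $r(t)>\rho^-$, because $r$ decreases strictly to $\rho^-$.

If $\kappa\ge\kappa^-$, the densities $p_t$ have entropy at most $\kappa$, so they are uniformly integrable. By the Dunford–Pettis theorem, they converge weakly in $L_1(\mu)$ along some sequence $t\to\infty$. The limit defines a coupling $Q$ with $Q(H)=\rho^-$. Entropy is weakly lower semicontinuous, so $I(Q)\le\kappa$. Since $\theta(t)\to\rho^-$, the formula for $\rho_\kappa^-$ holds here too.

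Both endpoints are thus attained. By convexity of $I$, mixtures attain every value between them. ∎

### A.4 PROOF OF THEOREM 4.4

Write $\Sigma=-\mathbb E\log(\varepsilon+M^-)$. By (18) and Pinsker's inequality, $r(0+)=\rho^0$. So $r(t)=\rho^-+\varepsilon$ for some $t>0$, and (1) gives
$$\mathcal I(\varepsilon)=K(t)=\max_{s>0}\{J(s)-s\rho^--s\varepsilon\}.$$
By (6),
$$J(s)-s\rho^-=\mathbb E\min_{g>0}\{sg-\mathbb E_X\log(g+M^-)\}-1-\log(1-e^{-s}).$$

For the lower bound, take $s=1/\varepsilon$. The minimizing $g$ is at most $\varepsilon$ by (17). The right side is then at least $\Sigma-1$, so $\mathcal I(\varepsilon)\ge\Sigma-2$.

For the upper bound, suppose first that $t\ge1$. Taking $s=t$ and $g=\varepsilon$ gives $K(t)\le\Sigma-1-\log(1-e^{-1})\le\Sigma$. Now suppose $t<1$. Lemma 4.1 gives $0\le\mathbb EM^-=\frac12-(\rho^0-\rho^-)$, so $K(t)\le\frac12$ by (18). Jensen's inequality gives $\Sigma\ge-\log(\varepsilon+\mathbb EM^-)\ge\log2>\frac12$.

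Finally, $\log(\varepsilon+M^-)/\log\varepsilon\to\mathbf 1(M^-=0)$ boundedly, which gives the limit. ∎

### A.5 PROOF OF THEOREM 4.5

**Step 1: A circular rank difference.** Let $X,U_1,U_0$ be independent, with $U_a$ uniform, and set $V_a=G_a^{-1}(U_a|X)$. Put $\Lambda=(dQ/d\mu)(X,V_1,V_0)$ and
$$W=\tfrac12\big(s_1(U_1)-s_0(U_0)\big)+\mathbf 1_H.$$
By (10), $W\in[0,1]$. Since $Q$ is a coupling, $\mathbb E[\Lambda\mid X,U_a]=1$ for both $a$. Hence
$$\mathbb E[\Lambda W]-\mathbb E[W]=Q(H)-\rho^0.$$

**Step 2: Convex order.** By (11), given $X$, the variables $s_1(U_1)/2$ and $s_0(U_0)/2$ are independent with densities $1+h$ and $1-h$ on $[0,1]$, where $h(w)=\ell'(2w)$. The variable $W$ is their difference modulo 1. Its conditional density is therefore
$$1-2\sum_{j\ge1}|h_j|^2\cos(2\pi jw),$$
where the $h_j$ are the Fourier coefficients of $h$. For $b\in[0,1]$,
$$\int_0^1(w-b)_+\cos(2\pi jw)\,dw=\frac{1-\cos(2\pi jb)}{(2\pi j)^2}\ge0.$$
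So $\mathbb E(W-b)_+\le\mathbb E(U-b)_+$, with equality at $b=0$. Thus $\mathbb EW=\frac12$, and $W$ is dominated by $U$ in convex order.

**Step 3: The inequality.** By Strassen (1965), two laws in convex order are the marginals of a two-step martingale. So we can generate a uniform $W'$ from $W$ and independent randomness, with $\mathbb E[W'\mid W]=W$. Let $q(w)=\mathbb E[\Lambda\mid W'=w]$. This is a density, and $\int f(q)\le I_f(Q)$ by Jensen's inequality. Moreover,
$$\int_0^1(w-\tfrac12)q(w)\,dw=\mathbb E[\Lambda W]-\tfrac12=Q(H)-\rho^0.$$
Replacing $q(w)$ by $q(1-w)$ gives the other direction.

**Step 4: Sharpness.** Let $G_1=G_0$ be continuous, and let $q$ be any density on $[0,1]$. Draw $W'\sim q$ independently of $(X,U_0)$, and set $U_1=U_0+W'$ modulo 1. The resulting coupling has $I_f=\int f(q)$ and $Q(H)=\mathbb P(U_1\le U_0)=\mathbb EW'$, while $\rho^0=\frac12$.

**Step 5: Special cases.** Put $b=\int(w-\frac12)q$. For every $\lambda$, the Gibbs variational inequality gives
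$$\int q\log q\ge\lambda b-\log\frac{\sinh(\lambda/2)}{\lambda/2}\ge\lambda b-\frac{\lambda^2}{24}.$$
Taking $\lambda=12b$ proves (i). For (ii), the optimal $q$ equals $\Gamma$ on $[\Gamma/(\Gamma+1),1]$ and $1/\Gamma$ elsewhere. ∎

### A.6 PROOF OF THEOREM 4.6

Fix $x$ and $t>0$, and drop them from the notation. Hats denote quantities computed from $\hat G$. Write $e=e_\infty$ and $\epsilon_a=\|\Delta_a\|_\infty$. We use the bound $|\int h\,d\Delta_a|\le\epsilon_a\,\mathrm{var}(h)$, where $\mathrm{var}(h)$ is the total variation of $h$.

**Step 1: Stability.** We show that
$$|c-\hat c|\le e,\quad|J-\hat J|\le te,\quad|K-\hat K|\le2te,\quad\|\varphi_a-\hat\varphi_a\|_\infty\le\frac{2(1+t)e}g.\tag{19}$$
Extend $D,D^*,\hat D,\hat D^*$ with period 1. Then, almost everywhere,
$$D(v)\le\hat D(v+\epsilon_0)+e,\qquad D^*(u+\epsilon_1)\le\hat D^*(u)+e.\tag{20}$$
To see this, take $v\in(0,1)$. If $v+\epsilon_0<1$, the first inequality follows from $G_0^{-1}(v)\le\hat G_0^{-1}(v+\epsilon_0)$. If $v+\epsilon_0>1$, it follows from $D(v)\le1-v$ and $\hat D(v+\epsilon_0)\ge1-v-\epsilon_0$. The second follows likewise from $\hat G_1^{-1}(u)\le G_1^{-1}(u+\epsilon_1)$ and the bounds $u-1\le D^*(u),\hat D^*(u)\le u$ on $(0,1)$. Both inequalities also hold with the hats exchanged, which is the form needed for $t<0$.

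By (20), $D$ is stochastically smaller than $\hat D+e$. Inserting $\hat c+e$ into (2) and (6) gives $c\le\hat c+e$ and $J\le\hat J+te$. Symmetry and (5) yield the first three claims in (19).

Next, $\hat c-\hat D(v+\epsilon_0)\le c-D(v)+2e\le(1+2e/g)(c-D(v))$. Hence
$$\frac1{\hat c-\hat D(v+\epsilon_0)}\ge\frac{1-2e/g}{c-D(v)}.$$
Integrate over $v\in[-\epsilon_0,\hat G_0(y-)-\epsilon_0]$. This interval covers $[0,G_0(y-)]$ except for length at most $2e$. The function $1/(c-D)$ is at most $1/g$ and has integral $t$ over a period. So
$$\hat\varphi_1(y)\ge\varphi_1(y)-2(1+t)e/g.$$
Integrating over the rest of the period gives the same inequality for $t-\hat\varphi_1$ and $t-\varphi_1$. The argument for $\varphi_0$ is identical, with $D^*$ in place of $D$.

**Step 2: A one-sided bound.** Define the remainder
$$\mathcal R=J-\hat J-\int\hat\varphi_0\,d\Delta_0+\int\hat\varphi_1\,d\Delta_1.$$
By (4) and (16), $\mathcal R=\iint p\log(p/\hat p)\,dG_1\,dG_0$. Since $p\log(p/\hat p)\ge p-\hat p$,
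$$\mathcal R\ge1-\iint\hat p\,dG_1\,dG_0=-\iint\hat p\,d\Delta_1\,d\Delta_0.\tag{21}$$
The equality uses (15) for $\hat p$ at all real arguments, so $G_a$ and $\hat G_a$ may have different supports.

**Step 3: A two-sided bound.** Let $G^s=\hat G+s\Delta$ for $s\in[0,1]$, with value $J^s$ and potentials $\varphi_a^s$. Put $B(s)=\int\varphi_0^s\,d\Delta_0-\int\varphi_1^s\,d\Delta_1$. This function is continuous by (17) and (19). Applying (21) to two points of the segment gives
$$J^{s'}-J^s\ge(s'-s)B(s)-4\exp(2t)(s'-s)^2.$$
Exchanging $s$ and $s'$ shows that $dJ^s/ds=B(s)$. Hence
$$\mathcal R=\int_0^1\Big[\int(\varphi_0^s-\hat\varphi_0)\,d\Delta_0-\int(\varphi_1^s-\hat\varphi_1)\,d\Delta_1\Big]ds.\tag{22}$$
Comparing both $\varphi_a^s$ and $\hat\varphi_a$ with $\varphi_a$ through (19) gives $\|\varphi_a^s-\hat\varphi_a\|_\infty\le4(1+t)e/g$. So $|\mathcal R|\le4(1+t)e_\infty e_1/g$.

**Step 4: The score.** Direct calculation gives
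$$t\,\mathbb E_x\Psi_t(Z,\hat\eta)=J-\kappa-\mathcal R+\frac{\hat\pi-\pi}{\hat\pi}\int\hat\varphi_1\,d\Delta_1+\frac{\hat\pi-\pi}{1-\hat\pi}\int\hat\varphi_0\,d\Delta_0.$$
Step 3 and $\mathrm{var}(\hat\varphi_a)\le t$ now give (7). For (8), use (21) and $\theta(t)\le\rho_\kappa^-$, together with the fact that $\hat p$ has variation at most $2t\exp(2t)$ in each argument. ∎

### A.7 PROOF OF COROLLARY 4.7

We treat the lower bound and one rotation of the folds.

**Step 1: Tuning.** By (18), both $t^-$ and $\hat t^-$ lie in $[\kappa,T]$. For any deterministic $t_n\in(0,T]$, (19) and the Markov and Chebyshev inequalities give $\hat K(t_n)-K(t_n)=o_{\mathbb P}(n^{-1/4})$.

If $K(T)<\kappa$, then $\hat t^-=T=t^-$ with probability tending to one. Otherwise $K(t^-)=\kappa$, and $K'(t^-)>0$ by Appendix A.3. Evaluate the monotone function $\hat K$ at $t^-\pm bn^{-1/4}$ for arbitrary $b>0$, omitting any point beyond $T$. This shows that $\hat t^--t^-=o_{\mathbb P}(n^{-1/4})$. Since $\theta'(t)=(\kappa-K(t))/t^2$, in both cases
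$$\theta(\hat t^-)-\theta^-=o_{\mathbb P}(n^{-1/2}).$$

**Step 2: Bias.** Condition on the first two folds. In case (a), (7) and (17) show that the mean of the estimated score is $\theta(\hat t^-)+o_{\mathbb P}(n^{-1/2})$.

In case (b), $e_\infty$ and $\hat\pi-\pi$ are $O_{\mathbb P}(n^{-1/2})$. The integrands in (22) have variation at most $2T$ and supremum norm $O_{\mathbb P}(n^{-1/2})$, uniformly in $s$ and $t\in[\kappa,T]$. Uniformly bounded functions of uniformly bounded variation form a Donsker class under every law (van der Vaart, 1998, Example 19.11). Asymptotic equicontinuity gives $\mathcal R=o_{\mathbb P}(n^{-1/2})$, and the same conclusion follows.

**Step 3: Linearity and coverage.** The scores are uniformly bounded. Both $J_x$ and $\varphi_a$ are 1-Lipschitz in $t$. With (19), this gives $\Psi_{\hat t^-}(\cdot,\hat\eta)\to\Psi_{t^-}(\cdot,\eta)$ in $L_2(\mathbb P)$, in probability. Chebyshev's inequality on the third fold, combined with Steps 1 and 2, yields (9) and the consistency of $\hat\sigma^-$. Coverage follows from the central limit theorem, the inequality $\theta^-\le\rho\le\theta^+$, and a union bound.

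**Step 4: Efficiency.** Let $d\mathbb P_h=(1+h\xi)\,d\mathbb P$, with $\xi$ bounded and centered. The conditional outcome laws move by $O(|h|)$ in total variation, uniformly in $x$, and so does the propensity score. Apply (7) under $\mathbb P_h$, with $\hat\eta=\eta$. Uniformly in $t\in[\kappa,T]$,
$$\theta_h(t)=\theta(t)+h\,\mathbb E[\Psi_t\,\xi]+O(h^2).$$
By (19), $K_h\to K$ uniformly on $(0,T]$. Since $K(T)>\kappa$, the root $t_h$ of $K_h=\kappa$ exists for small $h$ and tends to $t^-$. Because $t_h$ maximizes $\theta_h$ and $t^-$ maximizes $\theta$,
$$\theta_h(t^-)-\theta(t^-)\le\rho_\kappa^-(\mathbb P_h)-\rho_\kappa^-(\mathbb P)\le\theta_h(t_h)-\theta(t_h).$$
Both outer terms equal $h\,\mathbb E[\Psi_{t^-}\xi]+o(h)$. Bounded centered scores are dense in the nonparametric tangent space, so $\Psi_{t^-}-\rho_\kappa^-$ is the efficient influence function. ∎
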